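# A Short Proof of a Corrected Farthest-First Guarantee for Active Pairwise Constrained Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active semi-supervised clustering often begins by finding one point in every cluster. Basu, Banerjee and Mooney state that if the clusters are disjoint uniform balls, each of probability at least $1/l$, then farthest-first traversal reaches all of them within $l$ picks. This statement is false, even for two discs in the plane, so it has no proof at full strength. We prove a corrected statement by a single comparison of volumes. In any $d$-dimensional normed space, if the dataset contains the centers of the balls, then $1+3^d(l-1)$ picks suffice. The original bound $l$ holds when the gaps between the balls are at least three times the smallest radius. Examples show that neither the factor $3^d$ nor the required gap can be reduced in this generality.

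## 1 Introduction

A user who cannot name the classes in a dataset can often still tell whether two examples belong together. *Semi-supervised clustering* uses such answers, called *must-link* and *cannot-link* constraints, to guide a clustering algorithm. Since answers are costly, it matters which pairs are shown to the user.

Basu, Banerjee and Mooney [2] proposed a clustering algorithm for this setting, `PCKMeans`, and a method for selecting the pairs. Its first phase, `Explore`, looks for a representative of every cluster by *farthest-first traversal*. Their main theoretical result [2, Appendix A.4] is the following.

> **Claim.** Let the clusters be $k$ disjoint balls of uniform density in a metric space, each with probability at least $1/l$. Then, with probability 1, the first $l$ points of farthest-first traversal include a point from every ball.

We do not prove the Claim as stated, because it is false. In general metric spaces no bound in terms of $l$ exists. In Euclidean spaces any such bound must also depend on the dimension. One must therefore add a hypothesis or weaken the conclusion, and we obtain a sharp result of each kind from one argument.

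The argument shrinks each cluster towards the points picked in it and adds up the volumes of the resulting copies. It treats all $k$ balls at once and uses no outside result. The packing numbers, the adversary's optimal strategy and the passage from two balls to $k$ balls, all used in [2], are not needed.

Section 2 recalls the clustering objective. For completeness, Section 3 proves the convergence of `PCKMeans`, which is the one numbered lemma of [2]. Section 4 proves the corrected guarantee and can be read on its own. Section 5 gives the counterexamples.

## 2 Pairwise Constrained Clustering

Let $\mathbf x_1,\dots,\mathbf x_n$ be points in Euclidean space. Let $\mathcal M$ and $\mathcal C$ be the sets of must-link and cannot-link pairs, with each unordered pair counted once. For labels $y_i\in\{1,\dots,k\}$, centroids $\boldsymbol\mu_h$ and violation costs $w_{ij},\overline w_{ij}$, the objective of [2] is

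$$
\mathcal J(y,\boldsymbol\mu)=\frac12\sum_i\|\mathbf x_i-\boldsymbol\mu_{y_i}\|^2+\sum_{\{i,j\}\in\mathcal M}w_{ij}\mathbb 1[y_i\ne y_j]+\sum_{\{i,j\}\in\mathcal C}\overline w_{ij}\mathbb 1[y_i=y_j]. \tag{2.1}
$$

## 3 Clustering Algorithm

A round of `PCKMeans` visits the points one at a time and gives each the label that minimizes the terms of (2.1) involving that point. As in the proof in [2], a label changes only if these terms strictly decrease. The round ends by replacing each centroid with the mean of its cluster. An empty cluster keeps its centroid.

**Lemma 1.** *After finitely many rounds, `PCKMeans` stops at a local minimum of $\mathcal J$, in the sense that $\mathcal J$ cannot be lowered by changing one label alone or by changing the centroids alone.*

*Proof.* Every label change strictly lowers $\mathcal J$. A mean minimizes the sum of squared distances, so every round ends with $\mathcal J=F(y):=\min_{\boldsymbol\mu}\mathcal J(y,\boldsymbol\mu)$. Since $F$ takes finitely many values, some round after the first changes no label, and hence no centroid. At that state each label is optimal given the other variables, and the centroids are optimal given the labels. ∎

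## 4 Active Learning Algorithm

Farthest-first traversal of a dataset $\mathcal X$ starts at some point, chosen at random in [2]. It then repeatedly picks a point of $\mathcal X$ whose distance to the nearest earlier pick is largest. `Explore` identifies the cluster of each pick by querying it against representatives of the clusters already found. Let $T$ be the number of picks made when the last cluster is first reached.

**4.1 Model Assumptions** Give $\mathbb R^d$ any norm. Let $B_1,\dots,B_k$, with $k\ge2$, be disjoint closed balls with radii $0<r=r_1\le\dots\le r_k$. Let $\pi_h$ be the probability of $B_h$ under the uniform distribution on their union, and let $l$ be a real number with $\pi_1\ge1/l$.

The dataset $\mathcal X$ is any compact subset of the union that meets every ball. For example, it may be a finite sample or the whole union. Define its *depth* by

$$
\rho=\min_h\ \max_{\mathbf z\in\mathcal X\cap B_h}\operatorname{dist}(\mathbf z,\mathcal X\setminus B_h)>0 .
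$$

Thus every cluster has a data point at distance at least $\rho$ from all the data points of the other clusters.

**4.2 Explore** The following bounds hold for every starting point and every way of breaking ties.

**Theorem 1.**

*(a) If $\rho\ge4r$, then $T\le l$.*

*(b) In all cases, $T\le1+(1+2r/\rho)^d\,(l-1)$.*

*Proof.* The first $T-1$ picks miss some ball $B_j$. This ball contains a data point at distance at least $\rho$ from all of them. That point was a candidate at every step, so these picks are pairwise at least $\rho$ apart.

Put $s=r$ for (a), and $s=r\rho/(\rho+2r)$ for (b). For each of these picks $\mathbf x$, shrink the ball $B_h$ containing it towards $\mathbf x$:

$$
D_{\mathbf x}=(1-\lambda)\mathbf x+\lambda B_h,\qquad \lambda=s/r_h\le1 .
$$

Then $D_{\mathbf x}$ is a ball of radius $s$, and it lies in $B_h$ by convexity. For two picks $\mathbf x,\mathbf x'$ in the same $B_h$, the distance between the centers of $D_{\mathbf x}$ and $D_{\mathbf x'}$ is

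$$
(1-\lambda)\|\mathbf x-\mathbf x'\|\ \ge\
\begin{cases}
\rho-\lambda\cdot 2r_h=\rho-2r\ \ge\ 2s&\text{in (a)},\\
(1-s/r)\,\rho\ =\ 2s&\text{in (b)}.
\end{cases}
$$

So the $T-1$ balls $D_{\mathbf x}$ have disjoint interiors and avoid $B_j$. Each has probability $(s/r)^d\pi_1$. Hence

$$
(T-1)(s/r)^d\pi_1\ \le\ 1-\pi_j\ \le\ 1-\pi_1\ \le\ (l-1)\pi_1 ,
$$

which gives both bounds. ∎

**Corollary 1.** *Suppose $\mathcal X$ contains the centers of the balls. Then $T\le1+3^d(l-1)$. If, moreover, any two balls are at distance at least $3r$, then $T\le l$.*

*Proof.* If the balls are at least $g\ge0$ apart, their centers show that $\rho\ge r+g$. Apply Theorem 1 with $g=0$ and with $g=3r$. ∎

A finite sample need not contain the centers. If it has a point within $\varepsilon<r$ of each center, Theorem 1 applies with $\rho\ge r+g-\varepsilon$.

Each pick after the first costs at most $k-1$ queries, so `Explore` asks at most $(k-1)(T-1)$ queries. For $k$ equal balls we may take $l=k$, and Corollary 1 gives $O(k)$ picks in fixed dimension. Independent random draws need $k(1+\frac12+\dots+\frac1k)\sim k\ln k$ picks on average. The logarithmic advantage asserted in [2] therefore survives in fixed dimension, and in every dimension under the gap condition.

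## 5 Counterexamples

The first two examples refute the Claim with a random start, however ties are broken. The last two show that Corollary 1 is sharp.

**5.1 General metric spaces** Take two sets of $m$ points, each consisting of one hub and $m-1$ leaves. Define the distance to be

- 2 between a hub and its own leaves;
- 4 between two leaves of the same hub;
- 3 between points of different sets.

All nonzero distances lie in $[2,4]$, so this is a metric. The two sets are the closed balls of radius 2 about the hubs. With counting measure as volume, each has probability $1/2$, so we may take $l=2$.

A traversal that starts at a leaf picks all the leaves of that hub before any other point. Thus $T\ge m$ with probability at least $1-1/m$, and no function of $l$ bounds $T$. Adding one leaf gives a similar example with balls of unequal size and $l=3$.

**5.2 Two discs in the plane** Let $B_1$ be the Euclidean disc of radius 2 about $(5.1,0)$, and let $B_2$ be the disc of radius 3 about the origin. Let $\mathcal X=B_1\cup B_2$. Then $\pi_1=4/13>1/4$, so the Claim asserts that $T\le4$.

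With positive probability, the first pick $\mathbf x_1$ lies in $B_2$ within $0.05$ of $(3,0)$. All of $B_1$ is then within $4.15$ of $\mathbf x_1$. So the traversal stays in $B_2$ as long as some point is farther than $4.2$ from all picks.

Write $\mathbf x_1=a\mathbf u$, where $\mathbf u$ is a unit vector and $2.95\le a\le3$. Let $\mathbf v$ be a unit vector orthogonal to $\mathbf u$.

1. The second pick is $\mathbf x_2=-3\mathbf u$.
2. The points $\pm3\mathbf v$ are at distance at least $\sqrt{9+2.95^2}>4.2$ from both picks. So the third pick $\mathbf x_3=\alpha\mathbf u+\beta\mathbf v$ lies in $B_2$ and is farther than $4.2$ from both.
3. Since $\alpha$ is within 3 of $a$ or of $-3$, we have $\beta^2>4.2^2-9>4$. Choose the sign of $\mathbf v$ so that $\beta>2$. Then $-3\mathbf v$ is farther than $4.2$ from all three picks, so the fourth pick also lies in $B_2$.

Hence $T\ge5$. The same argument, started at $(3,0)$, applies to any finite dataset in these discs that contains $(\pm3,0)$ and $(0,\pm3)$.

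This example locates the error in [2]. There, the number of points of a ball $B$ at mutual distance at least $2r$ is bounded by the number of disjoint balls of radius $r$ that fit inside $B$. But a ball centered near the boundary of $B$ sticks out of $B$. The balls $D_{\mathbf x}$ of Theorem 1 stay inside by construction.

**5.3 Sharpness** In the next two statements, $\mathcal X$ is the union of the balls, and we choose the starting point and the tie-breaking. The proofs are in Appendix A.

**Proposition 1.** *For every $d$ and every $l>3$, there are three balls in $\mathbb R^d$ with $\pi_1=1/l$ and a traversal with $T\ge1+2\cdot3^d$ in the maximum norm. The same holds with $T\ge1+4d$ in the Euclidean norm.*

Letting $l$ decrease to 3 shows that the factor $3^d$ in Corollary 1 cannot be lowered for any $d$. The Euclidean case shows that dependence on the dimension is unavoidable there too.

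**Proposition 2.** *For every $\gamma<3$, there are intervals on the line at mutual distance at least $\gamma r$, an integer $l$ with $\pi_1\ge1/l$, and a traversal with $T>l$.*

## 6 Related Work

The data model, and the plan of showing that the picks stay far apart while a ball is missed, are due to Basu et al. [2]. We know of no earlier correction of their Claim. The separation property of farthest-first traversal underlies Gonzalez's analysis of the $k$-center problem [6]. Pronzato and Zhigljavsky [8, Lemmas 2.1 and 3.1] use this property and volume bounds in arbitrary norms. They study how evenly the picks fill a set, whereas we count the picks needed to reach every cluster.

The geometric ingredient is also classical. Danzer and Grünbaum [5] bounded the size of antipodal sets by shrinking a convex body towards each point and comparing volumes. Theorem 1 can alternatively be derived from the standard estimate that a ball of radius $R$ holds at most $(1+2R/\rho)^d$ points at mutual distance at least $\rho$. For part (a), that route must treat balls of radius below $2r$ separately. Our contribution is the corrected statement, its direct proof and the examples. We claim no new technique.

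Ashtiani et al. [1] and Bressan et al. [4] study same-cluster queries under margin assumptions, and the bounds of [4] in general spaces also involve packing numbers. Their goal is to recover the whole clustering, while `Explore` needs only one point per cluster.

The proof of Lemma 1 is the usual finite descent argument for `KMeans` [9], with an assignment step of the kind used in iterated conditional modes [3]. Stronger notions of local optimality can fail even without constraints [7].

## 7 Conclusions and Future Work

The guarantee of $l$ picks stated in [2] fails without further assumptions. One volume comparison shows that, in normed spaces, it holds for balls separated by three times the smallest radius, and holds up to a factor $3^d$ for arbitrary disjoint balls. Both constants are optimal for statements covering all norms. For the Euclidean norm alone, our results place the best factor between $2d$ and $3^d$, and we leave its growth rate open.

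## A Appendix

**A.1 Analysis of the dimension factor** We prove Proposition 1. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and choose $r<1$ with $1+2r^{-d}=l$. In either norm, let $B_1$ have center $\mathbf 0$ and radius $r$, and let $B_2,B_3$ have centers $\pm2\mathbf e_1$ and radius 1. These balls are disjoint, and $\pi_1=1/l$.

Start at $-\mathbf e_1$. Every data point is within 4 of it, so $3\mathbf e_1$ is a valid second pick. Every data point is now within 2 of a pick, so $\mathbf e_1$ and $-3\mathbf e_1$ are valid third and fourth picks.

Every data point has the form $\mathbf c+\mathbf u$ with $\mathbf c\in\{\mathbf 0,\pm2\mathbf e_1\}$ and $\|\mathbf u\|\le1$. Both points $\mathbf c\pm\mathbf e_1$ have been picked.

*Maximum norm.* Here $\min_\pm\|\mathbf u\pm\mathbf e_1\|_\infty\le1$, so any data point at distance at least 1 from all earlier picks is a valid next pick. The $2\cdot3^d$ integer points of $B_2\cup B_3$ include the first four picks and are pairwise at least 1 apart. All of them can therefore be picked before $B_1$ is reached.

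*Euclidean norm.* Here $\min_\pm\|\mathbf u\pm\mathbf e_1\|_2^2=\|\mathbf u\|_2^2+1-2|u_1|\le2$. The $4d$ points $\pm2\mathbf e_1\pm\mathbf e_i$, for $1\le i\le d$, include the first four picks and are pairwise at least $\sqrt2$ apart. Again, all of them can be picked before $B_1$ is reached. ∎

**A.2 Analysis of the gap condition** We prove Proposition 2. Since $\gamma<3$, we can choose $r\in(1/4,1/2]$ with $1-r\ge\gamma r$. Take the intervals

$$
B_1=[-r,r],\qquad[-3,-1],\qquad[1,3],\qquad[10^j,10^j+1]\quad(1\le j\le m).
$$

The smallest radius is $r$, all gaps are at least $1-r$, and $1/\pi_1=1+(m+4)/(2r)$. Since $1/(2r)<2$, for large $m$ this is at most $l:=2m+6$.

Start at $-1$. The traversal picks the right endpoints $10^m+1,\,10^{m-1}+1,\dots,11,\,3$, in this order. Every data point is now within 2 of a pick, so it may pick $1$ and $-3$. Every data point is then within 1 of a pick, so it may pick $2,-2,10,10^2,\dots,10^m$. These $2m+6$ picks all miss $B_1$, so $T>l$. ∎

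## References

[1] H. Ashtiani, S. Kushagra, and S. Ben-David. Clustering with same-cluster queries. In *Advances in Neural Information Processing Systems 29*, 2016.

[2] S. Basu, A. Banerjee, and R. J. Mooney. Active semi-supervision for pairwise constrained clustering. In *Proc. of the SIAM Intl. Conf. on Data Mining (SDM-2004)*, pages 333–344, 2004.

[3] J. Besag. On the statistical analysis of dirty pictures. *Journal of the Royal Statistical Society, Series B*, 48(3):259–302, 1986.

[4] M. Bressan, N. Cesa-Bianchi, S. Lattanzi, and A. Paudice. On margin-based cluster recovery with oracle queries. arXiv:2106.04913, 2021.

[5] L. Danzer and B. Grünbaum. Über zwei Probleme bezüglich konvexer Körper von P. Erdös und von V. L. Klee. *Mathematische Zeitschrift*, 79:95–99, 1962.

[6] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

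[7] M. Li, M. R. Metel, and A. Takeda. Modified K-means algorithm with local optimality guarantees. arXiv:2506.06990, 2025.

[8] L. Pronzato and A. Zhigljavsky. Quasi-uniform designs with optimal and near-optimal uniformity constant. arXiv:2112.10401, 2021.

[9] S. Z. Selim and M. A. Ismail. K-means-type algorithms: A generalized convergence theorem and characterization of local optimality. *IEEE Trans. on Pattern Analysis and Machine Intelligence*, 6(1):81–87, 1984.
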